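# A Short Proof That Aggregations Remove Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** Why can delay be removed from a delay game? Zimmermann proved that this is possible if the winning condition is recognized by a deterministic automaton with a strong aggregation computed by a monitor. His reduction to a delay-free game yields an exponential bound on the lookahead and transfers finite-state strategies to block games without adding states. We give a short, self-contained proof of this theorem, and of its variant for weak aggregations and constant delay functions. The proof uses no auxiliary automata, no pumping lemma, and no inductive simulation of plays. A separate argument shows that the monitor can be dropped from the assumptions.

## 1 Introduction

Why can delay be removed from a delay game? In such a game, Player $O$ answers an infinite input letter by letter, but sees some of the input in advance. If her first letter has to equal the tenth input letter, this lookahead lets her win. If it has to equal the first non-blank input letter, no lookahead helps, as her opponent can stall with blanks. An automaton for the second condition cannot tell a long stretch of blanks from a longer one, so seeing more of the stretch is useless.

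Zimmermann [8] turned this phenomenon into a general theorem. Assume that the winning condition is recognized by a deterministic automaton whose acceptance condition has a *strong aggregation* computed by a *monitor*. Roughly, each piece of a run can then be replaced by a finite amount of information that is updated transition by transition. From these data he builds a delay-free game and shows two implications. If Player $O$ wins with some lookahead, then she wins the delay-free game. If she wins the delay-free game, then she wins a block game with exponentially long blocks, using the same number of memory states.

We prove this theorem for the same delay-free game, block length, and number of states. The reduction is Zimmermann's. Our contribution is a simpler correctness proof, based on three observations.

- A winning strategy maps each infinite input to an accepting run. It suffices to apply this map once and cut the run into pieces, so no invariant between two plays has to be maintained.
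- The delay-free game asks for an accepting run with pieces of bounded length, but does not prescribe the input of that run. So each piece can be replaced by a shortest one with the same endpoints and the same aggregated value.
- The block length is the time a descending chain of finite sets needs to stabilize.

Section 2 introduces the games. Section 3 introduces aggregations and proves our only lemma. The theorem is proved in Section 4. In Section 5, we compare the proof with earlier ones and show that the monitor is dispensable. No result from the literature is used in any proof.

**Related Work.** Delay games go back to Hosch and Landweber [2]. Holtmann, Kaiser, and Thomas [1] proved that constant lookahead suffices for $\omega$-regular conditions. Three ideas we rely on appear in their work: classifying an input word by the behavior of its completions, letting Player $I$ pick infinite classes, and using rapidly growing representatives to outrun a delay function. Klein and Zimmermann [3] gave a direct reduction with an exponential bound, which was then adapted to quantitative conditions [6, 7]. The framework of [8] unifies these results. Its proofs appear in the full version by Winter and Zimmermann [5], which is the work closest to ours. The stabilization argument in Lemma 1 is a standard device, familiar from Moore's work on state equivalence [4].

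## 2 Preliminaries

Fix finite non-empty alphabets $\Sigma_I$ and $\Sigma_O$.

**$\omega$-automata.** Throughout, $\mathfrak A=(Q,\Sigma_I\times\Sigma_O,q_I,\delta,\mathrm{Acc})$ is a deterministic and complete automaton with finitely many states. We view $\delta$ as a set of transitions. The set $\mathrm{Acc}\subseteq\delta^\omega$ of accepting runs is arbitrary, and $L=L(\mathfrak A)$ consists of the words whose run from $q_I$ is accepting. Finite runs are non-empty and may start in any state. A run processing $\binom{x}{y}$ is said to *read* $x$ and to *write* $y$.

**Delay Games.** Let $f\colon\mathbb N\to\mathbb N\setminus\{0\}$ be a *delay function*. In round $i=0,1,\dots$ of $\Gamma_f(L)$, Player $I$ appends $f(i)$ letters to a word $\alpha$ over $\Sigma_I$, and then Player $O$ appends one letter to a word $\beta$ over $\Sigma_O$. She wins the play if $\binom\alpha\beta\in L$. A strategy for her maps the opponent's moves so far to her next move, and she wins the game if some strategy wins every play consistent with it. The function $f$ is *constant* if $f(i)=1$ for all $i>0$. If also $f(0)=1$, the game is a delay-free, or Gale-Stewart, game.

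**Block Games.** In $\Gamma^d(L)$, the players pick *blocks* $x_i\in\Sigma_I^d$ and $y_i\in\Sigma_O^d$ in the order $x_0,x_1,y_0,x_2,y_1,\dots$. Thus $y_i$ may depend on $x_0,\dots,x_{i+1}$. Player $O$ wins the play if $\binom{x_0x_1\cdots}{y_0y_1\cdots}\in L$.

**Finite-state Strategies.** A transducer $(Z,z_I,\eta,\lambda)$ has a finite state set $Z$, an initial state $z_I$, a transition function $\eta$ that processes one letter (in a block game, one block) of Player $I$, and an output function $\lambda$. Let $\eta^*(w)$ be the state reached from $z_I$ on $w$. In a delay-free game, the transducer answers $w$ by $\lambda(\eta^*(w))$. In a block game, where it is called *delay-aware*, it plays
$$y_i=\lambda\big(\eta^*(x_0\cdots x_{i-1}),\,x_i,\,x_{i+1}\big).$$

## 3 What Matters About an Input Word?

We first recall from [8] what is recorded about a piece of a run, and then lift this to input words.

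### 3.1 Aggregations

A *decomposition* of an infinite run is a sequence $(\pi_i)_{i\in\mathbb N}$ of finite runs whose concatenation is that run. It is *bounded* if $\sup_i|\pi_i|<\infty$.

Let $s\colon\delta^+\to M$ with $M$ finite. For decompositions $(\pi_i)$ and $(\pi_i')$ with $s(\pi_i)=s(\pi_i')$ for all $i$, consider the implication
$$\pi_0\pi_1\cdots\in\mathrm{Acc}\ \Longrightarrow\ \pi_0'\pi_1'\cdots\in\mathrm{Acc}.$$
The function $s$ is a *strong aggregation* if this holds whenever $(\pi'_i)$ is bounded. It is a *weak aggregation* if this holds whenever both decompositions are bounded. For example, the largest color of a piece is a strong aggregation for a parity automaton. We put
$$s(\mathrm{Acc})=\{s(\pi_0)s(\pi_1)\cdots\mid(\pi_i)\text{ is a bounded decomposition of an accepting run}\}.$$

Let $\bot\notin M$ and $M_\bot=M\cup\{\bot\}$. We say that $s$ is *computed by a monitor* if there is a function $\mathrm{upd}\colon M_\bot\times\delta\to M$ with $s(e)=\mathrm{upd}(\bot,e)$ and $s(\pi e)=\mathrm{upd}(s(\pi),e)$ for all $e\in\delta$ and $\pi\in\delta^+$.

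### 3.2 Summaries

The *type* of a finite run $\pi$ from $p$ to $q$ is $(p,s(\pi),q)$. The *summary* of $x\in\Sigma_I^+$ is
$$r(x)=\{\text{types of the runs reading }x\}\subseteq Q\times M\times Q.$$
Let $[x]$ be the class of all words with the same summary as $x$, and write $r([x])=r(x)$. There are finitely many classes. The set of infinite ones is denoted by $R$.

From now on, fix any integer
$$d\ge 2^{|Q|^2\cdot|M|}.$$
This includes the value $d=2^{|Q|^2\cdot|M_\bot|}$ used in [8].

**Lemma 1.** *If $s$ is computed by a monitor, then $[x]\in R$ for every $x\in\Sigma_I^d$.*

*Proof.* For $w\in\Sigma_I^+$ and $a\in\Sigma_I$, a run reading $wa$ is a run reading $w$ followed by one transition. Hence
$$r(wa)=\Big\{(p,\mathrm{upd}(m,e),q')\ \Big|\ (p,m,q)\in r(w),\ b\in\Sigma_O,\ e=\big(q,\tbinom ab,q'\big)\in\delta\Big\}.\tag{1}$$
The sets $U_k=\{r(w)\mid |w|\ge k\}$ are non-empty, satisfy $U_1\supseteq U_2\supseteq\cdots$, and have at most $d$ elements. So $U_k=U_{k+1}$ for some $k\le d$. By (1), each set in the chain arises from its predecessor by the same operation, so the chain is constant from $U_k$ on. Thus $r(x)\in U_d$ belongs to every set in the chain, that is, $[x]$ contains arbitrarily long words. ∎

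## 4 Transferring Strategies To and From the Delay-free Game

In round $i$ of the delay-free game $\mathcal G$, Player $I$ picks $S_i\in R$, and then Player $O$ picks $(q_i,m_i)\in Q\times M_\bot$. Two consecutive moves of hers announce the triple
$$t_i=(q_i,m_{i+1},q_{i+1}).$$
She wins the play if

- **(W1)** $(q_0,m_0)=(q_I,\bot)$,
- **(W2)** $t_i\in r(S_i)$ for all $i$, and
- **(W3)** $m_1m_2m_3\cdots\in s(\mathrm{Acc})$.

This is the game called $\Gamma(L(\mathfrak B))$ in [8]. There, summaries are written as $r_x(p)=\{(q,m)\mid(p,m,q)\in r(x)\}$ and are defined by a power set construction. That construction starts from the triples $(p,\bot,p)$ and applies rule (1) for each letter, so the two definitions agree.

**Theorem 1** (Zimmermann [8]). *Let $s$ be a strong aggregation for $\mathfrak A$ that is computed by a monitor.*

1. *If there is a delay function $f$ such that Player $O$ wins $\Gamma_f(L)$, then she wins $\mathcal G$.*
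2. *Every winning strategy for Player $O$ in $\mathcal G$ yields one in $\Gamma^d(L)$. If the former is implemented by a transducer with $n$ states, then the latter is implemented by a delay-aware transducer with $n$ states.*

*Proof.* 1.) Fix a winning strategy in $\Gamma_f(L)$. For $\alpha\in\Sigma_I^\omega$, let $\rho(\alpha)$ be the run from $q_I$ that reads $\alpha$ and writes the strategy's answer. This run is accepting, and its first $k$ transitions depend only on the first $F(k)=f(0)+\dots+f(k-1)$ letters of $\alpha$.

Given $S_0S_1\cdots\in R^\omega$, let $x_i$ be the first word of $S_i$, in length-lexicographic order, such that
$$|x_0\cdots x_i|\ \ge\ F(|x_0\cdots x_{i-1}|).\tag{2}$$
It exists because $S_i$ is infinite. Cut $\rho(x_0x_1\cdots)$ into pieces $\pi_i$ reading $x_i$. Player $O$ plays
$$(q_0,m_0)=(q_I,\bot),\qquad (q_{i+1},m_{i+1})=(\text{last state of }\pi_i,\ s(\pi_i)).$$
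This is a strategy: by (2), $\pi_i$ depends only on $x_0,\dots,x_{i+1}$, and hence only on $S_0,\dots,S_{i+1}$.

Condition (W1) is immediate, and (W2) holds because $t_i$ is the type of $\pi_i$. For (W3), replace each $\pi_i$ by a shortest run of the same type. The new pieces still form a run, as their endpoints are unchanged. Their lengths are bounded, as there are finitely many types. The new run is accepting, as $s$ is a strong aggregation. So it witnesses (W3).

2.) For $x\in\Sigma_I^d$ and $t\in r(x)$, let $y(x,t)$ be the block written by some fixed run of type $t$ reading $x$. For triples $t\notin r(x)$, let $y(x,t)$ be any block.

Let $\tau$ be a winning strategy in $\mathcal G$. Against the blocks $x_0,x_1,\dots$, Player $O$ plays
$$y_i=y(x_i,t_i),\qquad\text{where }(q_j,m_j)=\tau([x_0]\cdots[x_j])\text{ for all }j.\tag{3}$$
This is well-defined by Lemma 1, and $y_i$ depends only on $x_0,\dots,x_{i+1}$.

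As $\tau$ is winning, (W1)–(W3) hold with $S_i=[x_i]$. By (W1) and (W2), the runs fixed for the pairs $(x_i,t_i)$ concatenate to the run of $\mathfrak A$ on the outcome. These pieces have length $d$ and $s$-values $m_1,m_2,\dots$. By (W3), some bounded decomposition of an accepting run has the same values. Since $s$ is in particular a weak aggregation, the outcome is accepted.

If $(Z,z_I,\eta,\lambda)$ implements $\tau$, then (3) is the strategy implemented by $(Z,z_I,\eta',\lambda')$ with
$$\eta'(z,x)=\eta(z,[x]),\qquad\lambda'(z,x,x')=y\big(x,(q,m',q')\big),$$
where $(q,m)=\lambda(\eta'(z,x))$ and $(q',m')=\lambda(\eta'(\eta'(z,x),x'))$. ∎

The bound on the lookahead follows.

**Corollary 1** ([8]). *Under the assumptions of Theorem 1, let $g$ be the constant delay function with $g(0)=2d$. Then Player $O$ wins $\Gamma_f(L)$ for some $f$ if and only if she wins $\mathcal G$, if and only if she wins $\Gamma_g(L)$.*

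*Proof.* By Theorem 1, it suffices to pass from $\Gamma^d(L)$ to $\Gamma_g(L)$. In rounds $id,\dots,id+d-1$ of $\Gamma_g(L)$, Player $O$ knows at least $(i+2)d$ input letters. So she knows $x_0,\dots,x_{i+1}$ and can spell out $y_i$. ∎

The same two strategies handle weak aggregations.

**Theorem 2** ([8]). *Let $s$ be a weak aggregation for $\mathfrak A$ that is computed by a monitor. Then the conclusions of Theorem 1 and Corollary 1 hold with $f$ ranging over constant delay functions.*

*Proof.* That $s$ is strong was used only to obtain (W3) in Item 1. If $f$ is constant and $i>0$, then (2) says $|x_i|\ge f(0)-1$, so $x_i$ depends only on $S_i$. As $R$ is finite, $(\pi_i)$ is already bounded and witnesses (W3). ∎

## 5 Discussion

Our proof keeps the established route: classes become long words in one direction, and blocks become classes in the other. The savings lie in the steps along this route. We compare the structure of the arguments, not their texts line by line.

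The proof in [1] passes through an intermediate game, builds finite automata for the classes, and appeals to determinacy. The later proofs [3, 5, 7] are direct, but develop plays of two games side by side, round by round. In Section 4, each strategy is a formula in the opponent's moves, and the only timing argument is inequality (2). The finite-state claim is read off from formula (3).

Two further steps disappear. First, the bounded run required by (W3) does not have to be assembled from short representatives of the classes $S_i$ and matching outputs. Shortest runs of the right types will do, even if they read words from other classes. Second, there is no need to recognize classes by automata and pump. Rule (1) and the chain in Lemma 1 take the place of the product automaton, its projection, the power set automaton, and the pumping lemma.

As a result, the monitor is used only in Lemma 1. Our definition of $\mathcal G$ does not mention it, which suggests removing it altogether. The following supplement is not needed for the results above.

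**Theorem 3.** *Theorems 1 and 2 and Corollary 1 remain true, with the same $d$, if the aggregation $s$ is not assumed to be computed by a monitor.*

*Proof.* Only Item 2 needs a new argument, and we give it for weak aggregations.

For finite runs, write $\kappa\mu\to\kappa'\mu$ if $\kappa$ and $\kappa'$ have the same type, where $\mu$ may be empty. This relation is reflexive and symmetric, and it preserves endpoints. Its transitive closure $\approx$ has at most $|Q|^2\cdot|M|$ classes, since runs of equal type are related. Moreover, $\approx$ is preserved by appending a transition.

Let $r'(w)$ be the set of $\approx$-classes of the runs reading $w$. Then $r'$ takes at most $d$ values, and $r'(wa)$ is determined by $r'(w)$ and $a$. So the chain argument of Lemma 1 gives, for each block $x$, arbitrarily long words $\hat x$ with $r'(\hat x)=r'(x)$. Only finitely many words $w$ have a finite class $[w]$, so we can fix such an $\hat x$ with $[\hat x]\in R$.

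For each $t\in r(\hat x)$, fix a run $\hat\pi(x,t)$ of type $t$ reading $\hat x$. As $r'(\hat x)=r'(x)$, we can also fix a sequence of $\to$-steps leading from it to a run $\pi(x,t)$ reading $x$. There are finitely many pairs $(x,t)$, so by reflexivity we may assume that all these sequences have the same length $k$. Let $y(x,t)$ be the block written by $\pi(x,t)$, and arbitrary if $t\notin r(\hat x)$. Use $[\hat x]$ in place of $[x]$ in (3) and in the transducer.

In a play consistent with this strategy, the run $\hat\pi(x_0,t_0)\hat\pi(x_1,t_1)\cdots$ has bounded pieces and is therefore accepting, as before. Now advance all pieces simultaneously by one step $\kappa\mu\to\kappa'\mu$ of their sequences. Cutting each piece in front of $\mu$, and omitting empty parts, gives bounded decompositions of the old and the new run with equal $s$-values. So acceptance is preserved. After $k$ such steps, we reach the run on the outcome, which is therefore accepting. ∎

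## 6 Conclusion

We have derived Zimmermann's theorem from one lemma about a descending chain and two explicit strategies. The same proof covers weak aggregations for constant delay functions.

Neither the bound on the lookahead nor the transfer of finite-state strategies requires a monitor. Monitors remain useful for algorithms: given one, rule (1) and the chain of Lemma 1 compute the summaries of the classes in $R$, whereas Theorem 3 makes no claim about effectiveness.

## References

[1] M. Holtmann, Ł. Kaiser, and W. Thomas. Degrees of lookahead in regular infinite games. *Logical Methods in Computer Science* 8(3:24), 2012.

[2] F. A. Hosch and L. H. Landweber. Finite delay solutions for sequential conditions. In *ICALP 1972*, pp. 45–60.

[3] F. Klein and M. Zimmermann. How much lookahead is needed to win infinite games? *Logical Methods in Computer Science* 12(3:4), 2016.

[4] E. F. Moore. Gedanken-experiments on sequential machines. In *Automata Studies*, Princeton University Press, 1956, pp. 129–153.

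[5] S. Winter and M. Zimmermann. Finite-state strategies in delay games. *Information and Computation* 272:104500, 2020. arXiv:1704.08887.

[6] M. Zimmermann. Delay games with WMSO+U winning conditions. *RAIRO – Theoretical Informatics and Applications* 50(2), 2016. arXiv:1412.3978.

[7] M. Zimmermann. Games with costs and delays. In *LICS 2017*. arXiv:1701.02168.

[8] M. Zimmermann. Finite-state strategies in delay games. In *GandALF 2017*, EPTCS 256, pp. 151–165. arXiv:1709.03539.
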